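\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Condition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\mc{\mathcal}
\def\mbf{\mathbf}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\win}{win}

\begin{document}

\title{Exact Learning of Distributions via Coupled Social Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social sampling, the agents of a network learn the histogram of their initial opinions by passing single samples drawn from their current estimates. With step sizes $\delta(t)$, the known guarantees are almost sure convergence and a mean squared error of order $\delta(t)$. This rate is shown to be a consequence of drawing the samples independently. If the two ends of a link use a common random seed, then a linear exchange of samples reaches the histogram exactly in finite time, although each message has the same law as before. The mean squared error is at most $\exp(-c\sum_{s<t}\delta(s))$ for large $t$. A second bound, of order $\delta(t)^2$, has a constant that does not depend on the size of the network. Lower bounds valid for every coupling show that both rates have the best possible order in the worst case.
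\end{abstract}

\section{Introduction}

Agents in a large network often have to learn a global statistic from messages that are much shorter than the statistic itself. Sarwate and Javidi~\cite{SJ} introduced \emph{social sampling} as a model of this situation. Each of $n$ agents holds one of $M$ opinions and wants to know their histogram $\Pi$. An agent stores an estimate of $\Pi$, announces one opinion drawn from that estimate, and makes a linear update with step size $\delta(t)$. Their main result is that mean-preserving updates converge almost surely to $\Pi$, provided that the steps are square summable but not summable and the mean weights settle to a fixed matrix. They bound the mean squared error by $O(\delta(t))$, which is $O(1/t)$ for harmonic steps.

The obstacle to a faster rate is that two agents with the same estimate still announce different opinions, and so push each other away from agreement. However, the model prescribes only the law of each message. We keep these laws and design the joint law. Agents talk in pairs, and the two members of a pair draw their samples with a common seed that is independent of all the data. They store no further estimates and send no further symbols.

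This strengthens the result of~\cite{SJ} in three ways. Our main result, Theorem~\ref{thm:exact}, is that the estimates become \emph{equal} to $\Pi$ after an almost surely finite time, without any knowledge of the network or its size. For steps close to $t^{-\beta}$ with $1/2<\beta<1$, the mean squared error improves from about $t^{-\beta}$ to $\exp(-ct^{1-\beta})$. Second, Theorem~\ref{thm:rate} gives a nonasymptotic bound of order $M\delta(t)^2$ at every node. On a network with mixing rate $\lambda$, this yields $\ell_1$ error $\epsilon$ in $O((M/\epsilon+\log n)/\lambda)$ rounds, whereas a $1/t$ rate requires order $\epsilon^{-2}$ rounds. Third, we need no limiting weight matrix, an assumption whose relaxation was left open in~\cite{SJ}. Theorem~\ref{thm:as} replaces it with a connectivity condition that is necessary and sufficient.

These results concern a particular protocol in the class studied in~\cite{SJ}. Some such restriction is unavoidable, because with independent samples the same update cannot have error $o(\delta(t))$. We also show that no coupling improves the order of our rates in the worst case, and that on paths even the constant in the exponent is optimal.

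\subsection*{Related work}

The closest work after~\cite{SJ} is that of Liu, He, and Fang~\cite{LHF}. They prove almost sure convergence of social sampling with square summable steps on random, doubly stochastic networks that are connected over windows of bounded length. For i.i.d.\ networks they prove asymptotic normality on the scale $\sqrt{\delta(t)}$. Their networks may be directed, while ours are undirected as in~\cite{SJ}. Aletti, Crimaldi, and Ghiglietti~\cite{ACG} characterize synchronization in a related model on a fixed network, where the limit is random. We know of no earlier rate faster than $\delta(t)$ for learning $\Pi$ by social sampling.

Faster convergence is known in other communication models. In quantized and interval consensus~\cite{KBS,BTV,BEO}, neighbors see each other's entire integer states and reach a quantized agreement in finite time. Our use of meeting times comes from that literature. Dynamic coding and compressed gossip~\cite{CBZ,KSJ} converge geometrically by storing reference copies of the neighbors' states. Modulo quantization~\cite{LD} avoids these copies by using an a priori bound on the disagreement. In these schemes a message is not a sample from the sender's estimate, so our lower bounds do not apply to them. Pairwise exchange of randomly quantized scalars is studied in~\cite{CFFZ}. Lu and De Sa~\cite{LD} observe that shared randomness reduces the rounding noise between nearby values, which is also our starting point.

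Several of our tools are borrowed. Correlated sampling goes back to Broder~\cite{Broder} and to Kleinberg and Tardos~\cite{KT}. We use the version with exponential clocks~\cite{AS,DMS}, followed by the classical rejection step for a maximal coupling. The telescoping sum in Lemma~\ref{lem:var} is the one used by Sauerwald and Sun~\cite{SS} to bound the local divergence in load balancing. The infinite flow condition is that of Touri and Nedi\'c~\cite{TN}. What we add is a sampler whose noise shrinks with the disagreement and which, close to $\Pi$, can move and cancel errors but cannot create them.

\section{Model and Algorithms}

Distributions on $[M]=\{1,\dots,M\}$ are row vectors, and $\mbf{e}_m$ is the point mass at $m$. The set of distributions whose entries are multiples of $1/K$ is $\Delta_K$. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\norm{\cdot}_1$ for the sum of the absolute values of all entries. The operations $v^+$, $v^-$, $v\vee w$, and $v\wedge w$ are entrywise. The all-ones column is $\mbf{1}$, and $J=\mbf{1}\mbf{1}^\top/n$. The second smallest eigenvalue of a Laplacian $L$ is $\lambda_2(L)$.

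\subsection{Problem setup}

Let $n,M\ge2$. Node $i\in[n]$ has a fixed opinion $X_i\in[M]$, and the target is $\Pi=\frac1n\sum_i\mbf{e}_{X_i}$. Its estimate $Q_i(t)$ starts from $Q_i(0)=\mbf{e}_{X_i}$. In round $t=0,1,\dots$ the active links form a matching $\mc{M}(t)$ of the communication graph, with Laplacian $L(t)$. The matching may be random, but it is independent of the history $\mc{F}_t$ of the earlier rounds. Its law may vary arbitrarily with $t$, so every deterministic sequence is allowed. Let $\mc{F}_t^+$ be generated by $\mc{F}_t$ and $\mc{M}(t)$.

Node $i$ draws a message $Y_i(t)\in\{\mbf{e}_1,\dots,\mbf{e}_M\}$ with $\E[Y_i(t)\mid\mc{F}_t^+]=Q_i(t)$. If $\{i,j\}\in\mc{M}(t)$, it sets $Q_i(t+1)=Q_i(t)+\delta(t)(Y_j(t)-Y_i(t))$. Unmatched nodes keep their estimates. Stacking the rows gives
\begin{equation}
\mbf{Q}(t+1)=\mbf{Q}(t)-\delta(t)L(t)\mbf{Y}(t). \label{eq:update}
\end{equation}
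We call any such process an \emph{unbiased exchange}, whatever the joint law of the messages. Its error and its cumulative step size are
\[
\mbf{D}(t)=\mbf{Q}(t)-\mbf{1}\Pi,\qquad S(t)=\sum_{r<t}\delta(r).
\]
The following condition is in force throughout the paper. It keeps the estimates nonnegative without censoring any message.

\begin{assume}[Nested steps]\label{c:steps}
We have $\delta(t)=1/K(t)$, where $K(t)\ge3$ is a deterministic integer that divides $K(t+1)$.
\end{assume}

The update \eqref{eq:update} is the mean-preserving linear update of~\cite{SJ}, with the adjacency matrix of $\mc{M}(t)$ as the weight matrix. Suppose that the matchings are i.i.d.\ with $\lambda_2(\E L(0))>0$, that each node is matched with probability below $1/2$, and that $\sum_t\delta(t)^2<\infty=\sum_t\delta(t)$. Then all five conditions of~\cite{SJ} hold, with limiting matrix $-\E L(0)$ and a perturbation term of conditional mean zero.

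Any graph can be operated through matchings. For example, by Vizing's theorem a graph of maximum degree $d$ is a disjoint union of $d+1$ matchings. Choosing one of them uniformly gives each edge mean weight $1/(d+1)$.

\subsection{Coupled social samples}

Each link has a fresh seed in each round, known to both of its ends. Seeds are independent of each other and of the matchings. A seed consists of independent variables
\[
V_1,\dots,V_M,V_1',\dots,V_M'\sim\mathrm{Exp}(1),\qquad U\sim\mathrm{Unif}(0,1),\qquad R\sim\mathrm{Unif}(1/2,1).
\]
For a nonzero vector $v\ge0$, let $\win(v,V)$ be the index $m$ that minimizes $V_m/v_m$. It equals $m$ with probability $v_m/\norm{v}_1$.

The sampler has one parameter, a positive integer $k$. It maps a distribution $q$ to an opinion $F(q)$ as follows.
\begin{enumerate}
\item If some $c\in\Delta_k$ satisfies $\norm{q-c}_1<R/k$, we say that $c$ \emph{captures} $q$ and take it as the \emph{anchor}. There is at most one such point, since distinct points of $\Delta_k$ are at $\ell_1$ distance at least $2/k$. If there is none, the anchor is $c=q$.
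\item Propose $Z=\win(c,V)$. If $Uc_Z\le q_Z$, accept and output $Z$.
\item Otherwise reject, and output $\win((q-c)^+,V')$.
\end{enumerate}
The \emph{coupled exchange} is \eqref{eq:update} with $Y_i(t)=\mbf{e}_{F(Q_i(t))}$. Here $F$ uses the seed of the active link at $i$ and a deterministic parameter $k=k(t)$. The messages of unmatched nodes play no role.

\begin{lemma}\label{lem:sampler}
For every $k$, the output $F(q)$ has law $q$. With a common seed,
\[
\P(F(q)\ne F(q'))\le7\norm{q-q'}_1 .
\]
\end{lemma}

\begin{proof}
Condition on $R$. Opinion $m$ is proposed and accepted with probability $c_m\wedge q_m$. Rejection therefore has probability $\norm{(q-c)^-}_1=\norm{(q-c)^+}_1=\frac12\norm{q-c}_1$. The output equals $m$ with probability $c_m\wedge q_m+(q_m-c_m)^+=q_m$.

For nonzero $v,w\ge0$, both $\win(v,V)$ and $\win(w,V)$ equal $m$ if $V_m/(v_m\wedge w_m)<V_l/(v_l\vee w_l)$ for all $l\ne m$. This event has probability at least $(v_m\wedge w_m)/\norm{v\vee w}_1$. Summing over $m$ gives the standard bound
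\begin{equation}
\P(\win(v,V)\ne\win(w,V))\le\frac{\norm{v-w}_1}{\norm{v\vee w}_1}. \label{eq:race}
\end{equation}

Let $d=\norm{q-q'}_1$, and let $c,c'$ be the two anchors, still for fixed $R$. Suppose first that the same grid point $c$ captures $q$ and $q'$. The proposals agree, and exactly one is rejected with probability $\norm{(q-c)^--(q'-c)^-}_1$. Both are rejected with probability at most $\norm{(q-c)^+}_1$, independently of $V'$. By \eqref{eq:race}, the probability that both are rejected and the outputs differ is at most $\norm{(q-c)^+-(q'-c)^+}_1$. These two contributions add up to $d$.

In all other cases, different outputs require a rejection or different proposals. This has probability at most
\[
\tfrac12\norm{q-c}_1+\tfrac12\norm{q'-c'}_1+\norm{c-c'}_1
\le d+\tfrac32\norm{q-c}_1+\tfrac32\norm{q'-c'}_1 .
\]
Here $\norm{q-c}_1\le1/k$, and this term vanishes unless $q$ is captured by a grid point $g$ that does not capture $q'$. There is at most one candidate for $g$ over all values of $R$. The event $k\norm{q-g}_1<R\le k\norm{q'-g}_1$ has probability at most $2kd$. The same holds with $q$ and $q'$ interchanged. Averaging over $R$ gives the bound $d+3d+3d$.
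\end{proof}

\subsection{Example Algorithms}\label{sec:examples}

Three choices of $K(t)$ and $k(t)$ show what can be done with different prior information.

\subsubsection{No knowledge of the network}
Fix $\beta\in(0,1)$. Let $K(t)$ be the largest factorial not exceeding $6+t^\beta$, and let $k(t)$ be the largest factorial not exceeding $1+\log K(t)$. Both grids eventually contain $\Pi$, whatever $n$ is. We will see that the estimates reach $\Pi$ and stay there.

\subsubsection{Doubling the resolution}
Let $\lambda$ be a mixing rate of the network, as defined in Condition~\ref{c:mix} below. Use $K=4$ for $t_*=\lceil4\lambda^{-1}\log n\rceil$ rounds. Then, in stage $j=2,3,\dots$, use $K=2^j$ for $\lceil2^{j+1}/\lambda\rceil$ rounds. The sequence $k(t)$ is arbitrary. The steps have order $1/t$, and the mean squared error will be $O(1/t^2)$.

\subsubsection{Known network size}
Take $k(t)=n$ and $K(t)=1800n^2M$ for all $t$. The steps do not decay, yet the estimates reach $\Pi$ in polynomial expected time.

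\section{Analysis}

Let $T(t)=I-\delta(t)L(t)$, which is symmetric and doubly stochastic, and let $\Phi(t,s)=T(t-1)\cdots T(s)$. The Laplacian of a matching satisfies $L^2=2L$. Since $\delta\le1/2$, every row vector $v$ satisfies
\begin{equation}
\norm{v}^2-\norm{vT}^2=2\delta(1-\delta)\,vLv^\top\ge\delta\,vLv^\top\ge\norm{v-vT}^2 . \label{eq:energy}
\end{equation}

\subsection{Mean preservation}

\begin{lemma}\label{lem:mean}
In every unbiased exchange, $Q_i(t+1)\in\Delta_{K(t)}$ and $\frac1n\mbf{1}^\top\mbf{Q}(t)=\Pi$ for all $i$ and $t$. Moreover,
\begin{equation}
\E\big[\norm{\mbf{D}(t+1)}^2\mid\mc{F}_t^+\big]-\norm{\mbf{D}(t)}^2
=\sum_{\{i,j\}\in\mc{M}(t)}\Big(4\delta^2\,\P(Y_i\ne Y_j\mid\mc{F}_t^+)-2\delta\norm{Q_i-Q_j}^2\Big), \label{eq:drift}
\end{equation}
where the right side is evaluated at time $t$.
\end{lemma}

\begin{proof}
By induction and Condition~\ref{c:steps}, $Q_i(t)\in\Delta_{K(t)}$. Node $i$ therefore has mass at least $\delta(t)$ on the opinion that it sends, so $Q_i(t+1)\in\Delta_{K(t)}$. The mean is preserved because $\mbf{1}^\top L(t)=0$. An exchange on $\{i,j\}$ changes $\norm{\mbf{D}}^2$ by $2\delta^2\norm{Y_i-Y_j}^2-2\delta\langle Q_i-Q_j,Y_i-Y_j\rangle$. Taking expectations gives \eqref{eq:drift}.
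\end{proof}

The rest of this section concerns the coupled exchange, which is a time-inhomogeneous Markov chain. The state $\mbf{D}=0$ is absorbing, because partners with equal estimates send equal messages. We write $\P_s$ and $\E_s$ for the chain started at time $s$ from an arbitrary state whose rows lie in $\Delta_{K(s)}$ and average to $\Pi$. For this chain, put
\[
\sigma(t)^2=\max_i\E_s\norm{D_i(t)}^2\le2 .
\]

\subsection{Propagation and cancellation of errors}

The first estimate holds from any state. It bounds the sampling noise in terms of the error itself.

\begin{lemma}\label{lem:var}
Fix $i$ and $t\ge s$. Let $p(r)$ be the $i$-th row of $\Phi(t,r)$, and let $\psi(r)=\E\norm{p(r)-\mbf{1}^\top/n}^2$. Then $\psi$ is nondecreasing with values in $[0,1]$, and
\[
\E_s\norm{D_i(t)}^2\le n\psi(s)+28\sqrt M\sum_{r=s}^{t-1}\big(\psi(r+1)-\psi(r)\big)\delta(r)\sigma(r).
\]
\end{lemma}

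\begin{proof}
We have $\psi(t)=1-1/n$ and $p(r)=p(r+1)T(r)$. By \eqref{eq:energy},
\begin{equation}
\psi(r+1)-\psi(r)\ge\delta(r)\,\E\sum_{\{j,l\}\in\mc{M}(r)}\big(p_j(r+1)-p_l(r+1)\big)^2\ge0. \label{eq:telescope}
\end{equation}
Let $\xi_{jl}=(Y_j-Y_l)-(Q_j-Q_l)$. Unrolling $\mbf{D}(r+1)=T(r)\mbf{D}(r)-\delta(r)L(r)(\mbf{Y}(r)-\mbf{Q}(r))$ gives
\[
D_i(t)=\big(p(s)-\mbf{1}^\top/n\big)\mbf{Q}(s)-\sum_{r=s}^{t-1}\delta(r)\sum_{\{j,l\}\in\mc{M}(r)}\big(p_j(r+1)-p_l(r+1)\big)\xi_{jl}(r).
\]
The first term has second moment at most $n\psi(s)$, since $\norm{\mbf{Q}(s)}^2\le n$. Given $\mc{F}_r$ and all the matchings, the vectors $\xi_{jl}(r)$ have mean zero and are independent across links. Hence all terms in the display are orthogonal in $L^2$. By Lemma~\ref{lem:sampler}, the conditional second moment of $\xi_{jl}(r)$ is at most
\[
14\norm{Q_j(r)-Q_l(r)}_1\le14\sqrt M\big(\norm{D_j(r)}+\norm{D_l(r)}\big).
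\]
The right side is independent of the matchings from round $r$ onward, and its mean is at most $28\sqrt M\sigma(r)$. Summing and applying \eqref{eq:telescope} completes the proof.
\end{proof}

The second estimate holds near $\Pi$. There the surplus and the deficit of each opinion move like particles that cancel when they meet. Consider two walkers on $[n]$ that, given the matchings, move independently with transition matrices $T(r)$. Let $h(t,s)$ be the probability that they occupy different nodes at all times $s,\dots,t$, averaged over the matchings and maximized over their positions at time $s$.

\begin{lemma}[Cancellation]\label{lem:trap}
Suppose that $k(r)=k$ for $s\le r<t$, that $n$ divides $k$ and $K(s)$, and that $\norm{\mbf{D}(s)}_1\le1/(2k)$. Then $\norm{\mbf{D}(r)}_1$ is almost surely nonincreasing on $s\le r\le t$, and
\[
\E_s\norm{\mbf{D}(t)}^2\le h(t,s),\qquad \P_s(\mbf{D}(t)\ne0)\le K(t)^2h(t,s).
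\]
\end{lemma}

\begin{proof}
Consider a round $r$ with $\norm{\mbf{D}(r)}_1\le1/(2k)$. Since $\Pi\in\Delta_k$ and $R>1/2$, every matched node has anchor $\Pi$, so partners make the same proposal $Z$. Write $Y_i=\mbf{e}_Z+\Gamma_i$. On acceptance $\Gamma_i=0$. On rejection $\Gamma_i=\mbf{e}_{Z'}-\mbf{e}_Z$, where $D_{i,Z'}>0>D_{i,Z}$. The proposal cancels in the update, so node $i$ with partner $j$ moves to $D_i-\delta\Gamma_i+\delta\Gamma_j$.

Fix an opinion $m$, and let $x$ and $y$ be the positive and negative parts of the $m$-th column of $\mbf{D}(r)$. For matched $i$, let $a_i$ and $b_i$ be the indicators of $\Gamma_{i,m}=1$ and $\Gamma_{i,m}=-1$. For unmatched $i$ set them to zero. By the first paragraph of the proof of Lemma~\ref{lem:sampler}, the conditional means of $a_i$ and $b_i$ at a matched node are $x_i$ and $y_i$. The entries of $\mbf{D}(r)$ are multiples of $\delta=\delta(r)$, so $\delta a_i\le x_i$ and $\delta b_i\le y_i$. Thus
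\[
\tilde x=x-\delta La\ge0,\qquad \tilde y=y-\delta Lb\ge0,
\]
and the new column is $\tilde x-\tilde y$. Its positive and negative parts satisfy $x(r+1)\le\tilde x$ and $y(r+1)\le\tilde y$. As $\tilde x$ and $\tilde y$ have the same sums as $x$ and $y$, the $\ell_1$ norm does not increase. By induction, this description applies in every round $s\le r<t$.

Given $\mc{F}_r^+$, the means of $\tilde x$ and $\tilde y$ are $Tx$ and $Ty$. If $i\ne j$ are not partners, then $\tilde x_i$ and $\tilde y_j$ are conditionally independent. If they are partners, then $(a_i-a_j)(b_i-b_j)=0$, since the first factor vanishes when $Z=m$ and the second vanishes when $Z\ne m$. Using $x_iy_i=x_jy_j=0$, we get
\[
\operatorname{Cov}(\tilde x_i,\tilde y_j\mid\mc{F}_r^+)=\delta^2(x_i-x_j)(y_i-y_j)\le0 .
\]
Consequently, for all $i\ne j$,
\[
\E\big[x_i(r+1)y_j(r+1)\mid\mc{F}_r^+\big]\le\sum_{i',j'}T_{ii'}(r)T_{jj'}(r)\,x_{i'}(r)y_{j'}(r),
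\]
while the left side is zero for $i=j$. These are the transition weights of the two walkers, killed when they meet. Iterating for fixed matchings and then averaging gives
\[
\E_s\sum_{i,j}x_i(t)y_j(t)\le h(t,s)\sum_{i,j}x_i(s)y_j(s).
\]
Each column of $\mbf{D}$ sums to zero, so $\sum_{i,j}x_iy_j$ is one quarter of its squared $\ell_1$ norm. Summing over $m$ yields $\E_s\norm{\mbf{D}(t)}^2\le h(t,s)\norm{\mbf{D}(s)}_1^2\le h(t,s)$. The last claim follows from Markov's inequality, because $\mbf{D}(t)\ne0$ implies $\norm{\mbf{D}(t)}\ge1/K(t)$.
\end{proof}

The pair of walkers is a Markov chain, so $h(t,s)\le h(t,r)h(r,s)$ for $s\le r\le t$. Given the matchings, the laws at time $t$ of walkers started at distinct nodes are two distinct columns of $\Phi(t,s)$. Their inner product is at least $\frac1n-\frac12\norm{\Phi(t,s)-J}^2$. Hence
\begin{equation}
\E\norm{\Phi(t,s)-J}^2\le\frac1n\quad\Longrightarrow\quad h(t,s)\le1-\frac1{2n}. \label{eq:meet}
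\end{equation}

\subsection{Almost sure convergence}

For convergence alone, the network need not mix at any particular speed.

\begin{assume}[Infinite flow]\label{c:flow}
The pairs $\{i,j\}$ with $\sum_t\delta(t)\P(\{i,j\}\in\mc{M}(t))=\infty$ form a connected graph on $[n]$.
\end{assume}

\begin{theorem}\label{thm:as}
Suppose that either
\begin{enumerate}
\item[(a)] $\sum_t\delta(t)^3<\infty$, or
\item[(b)] $k(t)=n$ for all $t$, and $K(0)\ge1800n^2M$ is a multiple of $n$.
\end{enumerate}
Then the coupled exchange satisfies $\mbf{Q}(t)\to\mbf{1}\Pi$ almost surely, for every choice of initial opinions, if and only if Condition~\ref{c:flow} holds.
\end{theorem}

\begin{proof}
Let $\mc{G}_\infty$ be the graph in Condition~\ref{c:flow}. Suppose that the estimates converge for all initial opinions. We have $\E\mbf{Q}(t)=\E[\Phi(t,0)]\mbf{Q}(0)$. Giving opinion $1$ to a single node, for each node in turn, shows that $\E\Phi(t,0)\to J$. Each $\E T(r)$ is doubly stochastic, and it is invertible because $\delta(r)\le1/3$. Hence $\E\Phi(t,s)\to J$ for every $s$. For large $s$, a walker started at time $s$ ever leaves its component of $\mc{G}_\infty$ with probability less than $1/n$, by a union bound. So there can be only one component.

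Conversely, assume Condition~\ref{c:flow}. By independence, $\sum_{t:\,e\in\mc{M}(t)}\delta(t)=\infty$ almost surely for every edge $e$ of $\mc{G}_\infty$. Fix such a realization and a column vector $z$, and let $z(t)=\Phi(t,s)z$. For each $j$, the sum of the $j$ largest entries of $z(t)$ is bounded and nonincreasing, so the sorted vector converges. By \eqref{eq:energy}, $z(t+1)-z(t)\to0$. Each coordinate thus has finitely many limit points and vanishing increments, so it converges. Also $\sum_t\delta(t)z(t)^\top L(t)z(t)<\infty$ by \eqref{eq:energy}, which forces equal limits along the edges of $\mc{G}_\infty$. Thus $\Phi(t,s)\to J$ almost surely, and by boundedness in mean square, for every $s$.

By \eqref{eq:meet} and submultiplicativity, $h(t,s)\to0$ for every $s$. In Lemma~\ref{lem:var}, $\psi(r_0)\to0$ as $t\to\infty$ for each fixed $r_0$. Splitting the sum there at $r_0$ gives $\limsup_t\sigma(t)^2\le28\sqrt M\delta(r_0)\sup_{r\ge r_0}\sigma(r)$. Letting $r_0\to\infty$, we obtain
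\begin{equation}
\limsup_{t\to\infty}\sigma(t)\le28\sqrt M\lim_{t\to\infty}\delta(t). \label{eq:limsup}
\end{equation}

In case (a), this shows that $\E\norm{\mbf{D}(t)}^2\to0$. By Lemma~\ref{lem:sampler}, each summand in \eqref{eq:drift} is at most $\max_{u}(28\sqrt M\delta^2u-2\delta u^2)=98M\delta^3$. Therefore $\norm{\mbf{D}(t)}^2+49nM\sum_{r\ge t}\delta(r)^3$ is a nonnegative supermartingale. It converges almost surely, and its limit must be zero.

In case (b), \eqref{eq:limsup} gives $\limsup_t\E_s\norm{\mbf{D}(t)}_1\le28nM/K(0)<1/(4n)$. From every time and state, the set $\{\norm{\mbf{D}}_1\le1/(2n)\}$ is therefore reached with probability at least $1/2$. By L\'evy's zero--one law it is reached almost surely. From then on, Lemma~\ref{lem:trap} shows that $\norm{\mbf{D}(t)}_1$ is nonincreasing and tends to zero in probability. Hence it tends to zero almost surely.
\end{proof}

\subsection{Rate of convergence}

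To obtain rates we quantify how fast the noiseless dynamics mix.

\begin{assume}[Mixing]\label{c:mix}
There are $\lambda\in(0,2]$ and $t_0\ge0$ such that
\[
\E\norm{v\Phi(t,s)}^2\le2e^{-2\lambda(S(t)-S(s))}\norm{v}^2
\]
for all $t\ge s\ge t_0$ and all row vectors $v$ with $v\mbf{1}=0$.
\end{assume}

This holds whenever the mean network is uniformly connected over windows of bounded length.

\begin{lemma}\label{lem:mix}
Suppose that $\lambda_2\big(\frac1B\sum_{r=s}^{s+B-1}\E L(r)\big)\ge\gamma>0$ for all $s$. Then Condition~\ref{c:mix} holds with $t_0=0$ and $\lambda=\gamma/(8B^2)$. If $B=1$, it holds for any $t_0$ with $\lambda=\gamma(1-\delta(t_0))$.
\end{lemma}

\begin{proof}
Note that $\gamma\le2$. For $B=1$, take expectations in the equality in \eqref{eq:energy} and iterate.

In general, consider a block $b\le r<b+B$. Put $v_{b+B}=v$, $v_r=v_{r+1}T(r)$, $d_r=\delta(r)v_{r+1}L(r)v_{r+1}^\top$, and $d=\sum_rd_r$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $d\le\norm{v}^2-\norm{v_b}^2$ and $\norm{v-v_{r+1}}^2\le Bd$. Since $0\preceq\delta(r)L(r)\preceq I$, it follows that $\delta(r)vL(r)v^\top\le2d_r+2Bd$. Summing over the block and taking expectations gives $\gamma B\delta(b+B)\norm{v}^2\le4B^2\E d$. Hence
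\[
\E\norm{v_b}^2\le e^{-2\lambda B\delta(b+B)}\norm{v}^2 .
\]
Divide $[s,t)$ into full blocks followed by a remainder. As $\delta$ is nonincreasing, the quantities $B\delta(b+B)$ add up to at least $S(t)-S(s)-B/2$. The blocks are independent, the remainder does not increase the norm, and $e^{\lambda B}<2$.
\end{proof}

\begin{theorem}[Quadratic rate]\label{thm:rate}
Under Condition~\ref{c:mix}, for any sequence $k(\cdot)$ and all $t>s\ge t_0$, the coupled exchange satisfies
\[
\max_i\E_s\norm{Q_i(t)-\Pi}^2\le4ne^{-\lambda(S(t)-S(s))}+224^2M\max_{s\le r<t}\delta(r)^2e^{-\lambda(S(t)-S(r))}.
\]
\end{theorem}

\begin{proof}
Let $w(r)=e^{\lambda S(r)}$, so that $w(r+1)\le e\,w(r)$. In Lemma~\ref{lem:var}, Condition~\ref{c:mix} gives $\psi(r)\le2w(r)^2/w(t)^2$. Omitting the vanishing terms with $\psi(r+1)=0$, we have
\[
\sum_{r=s}^{t-1}\big(\psi(r+1)-\psi(r)\big)\frac{w(t)}{w(r)}
\le e\sqrt2\sum_r\frac{\psi(r+1)-\psi(r)}{\sqrt{\psi(r+1)}}
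\le e\sqrt2\int_0^1\frac{du}{\sqrt u}<8 .
\]
Multiply the bound of Lemma~\ref{lem:var} by $w(t)$ and use $28\sqrt M\delta\sigma\le\sigma^2/16+56^2M\delta^2$. This gives
\[
w(t)\sigma(t)^2\le2nw(s)+\tfrac12\max_{s\le r<t}w(r)\sigma(r)^2+8\cdot56^2M\max_{s\le r<t}w(r)\delta(r)^2 .
\]
Since $\sigma(s)^2\le2$, induction on $t$ yields $w(t)\sigma(t)^2\le4nw(s)+224^2M\max_{s\le r<t}w(r)\delta(r)^2$.
\end{proof}

We now combine this bound with cancellation. Under Condition~\ref{c:mix}, $\E\norm{\Phi(t,s)-J}^2\le2ne^{-2\lambda(S(t)-S(s))}$. Thus \eqref{eq:meet} applies once $S$ has increased by $\lambda^{-1}\log(2n)$, and at the first such time the increase is at most twice this amount. Submultiplicativity gives
\begin{equation}
h(t,s)\le C_0e^{-\mu(S(t)-S(s))}\qquad(t\ge s\ge t_0) \label{eq:mu}
\end{equation}
with $C_0=2$ and $\mu=\lambda/(4n\log(2n))$. Particular networks admit larger values of $\mu$.

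The last condition asks that both grids eventually contain $\Pi$ and that they be refined slowly.

\begin{assume}[Slow refinement]\label{c:slow}
The sequence $k(t)$ is nondecreasing, and $n$ divides $k(t)$ and $K(t)$ for all large $t$. If $N(t)$ is the number of distinct values among $k(0),\dots,k(t)$, then
\[
K(t)\to\infty,\qquad\log k(t)=o(\log K(t)),\qquad N(t)\log K(t)=o(S(t)).
\]
\end{assume}

\begin{theorem}[Exact learning]\label{thm:exact}
Suppose that Conditions~\ref{c:mix} and~\ref{c:slow} hold. Then, almost surely, the coupled exchange has $\mbf{Q}(t)=\mbf{1}\Pi$ for all sufficiently large $t$. Moreover,
\[
\frac1{2n}\E\norm{\mbf{Q}(t)-\mbf{1}\Pi}^2\le\P(\mbf{Q}(t)\ne\mbf{1}\Pi)\le e^{-(\mu-o(1))S(t)}
\]
for every $\mu\in(0,\lambda]$ that satisfies \eqref{eq:mu} with some $C_0$. In particular, this holds for $\mu=\lambda/(4n\log(2n))$.
\end{theorem}

\begin{proof}
Fix $0<\theta<\mu$. The constants $C_1,C_2$ below do not depend on time or on the starting state.

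A \emph{trial} starting at time $s\ge t_0$ ends at the first time $s'$ with $S(s')-S(s)\ge\frac2\lambda\log K(s)$. It \emph{fails} if $\norm{\mbf{D}(s')}_1>1/(2k(s))$. Theorem~\ref{thm:rate} gives $\sigma(s')^2\le(4n+224^2M)/K(s)^2$. By Markov's inequality, the trial fails with probability at most $C_1k(s)^2/K(s)^2=K(s)^{-2+o(1)}$. We have $\theta<\lambda$ and $S(s')-S(s)\le\frac2\lambda\log K(s)+1$. So there is $t_1\ge t_0$ such that
\[
\P_s(\text{the trial fails})\le e^{-\theta(S(s')-S(s))}\qquad(s\ge t_1).
\]
Enlarge $t_1$ so that $n$ divides $k(s)$ and $K(s)$ for $s\ge t_1$.

Now let $[s,t)$ be a nonempty interval with $s\ge t_1$ on which $k(\cdot)$ has a constant value $k$. Let $\tau$ be the first time from $s$ onward at which $\norm{\mbf{D}}_1\le1/(2k)$, and run consecutive trials from time $s$. For $s\le r\le t$, the trials completed by time $r$ account for all but at most $\frac2\lambda\log K(t)$ of the increment $S(r)-S(s)$. They all fail if $\tau>r$. By the Markov property,
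\begin{equation}
\P_s(\tau>r)\le K(t)^2e^{-\theta(S(r)-S(s))}. \label{eq:entry}
\end{equation}
For an integer $j\ge0$, consider the event that $\tau\le t$ and $j\le S(t)-S(\tau)<j+1$. Since the increments of $S$ are below $1$, \eqref{eq:entry} bounds its probability by $K(t)^2e^{\theta(j+2)}e^{-\theta(S(t)-S(s))}$. Given this event, Lemma~\ref{lem:trap} applied at time $\tau$ bounds the probability of $\mbf{D}(t)\ne0$ by $C_0K(t)^2e^{-\mu j}$. Sum over $j$, using $\theta<\mu$, and add $\P_s(\tau>t)$. For some $C_2\ge1$, we obtain
\begin{equation}
\P_s(\mbf{D}(t)\ne0)\le C_2K(t)^4e^{-\theta(S(t)-S(s))}. \label{eq:epoch}
\end{equation}

Finally, for any $t>t_1$, split $[t_1,t)$ into at most $N(t)$ intervals on which $k(\cdot)$ is constant. Zero is absorbing, so $\mbf{D}(t)\ne0$ requires a nonzero error at the end of each interval. Multiplying the bounds \eqref{eq:epoch} gives
\[
\P(\mbf{D}(t)\ne0)\le\big(C_2K(t)^4\big)^{N(t)}e^{-\theta(S(t)-S(t_1))}=e^{-(\theta-o(1))S(t)}.
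\]
Let $\theta$ increase to $\mu$. The probability tends to zero, so absorption occurs almost surely. The bound on the mean squared error follows from $\norm{\mbf{D}}^2\le2n$.
\end{proof}

\subsection{Example Algorithms Revisited}

We apply these results to the three algorithms of Section~\ref{sec:examples}. In each case we assume Condition~\ref{c:mix} with $t_0=0$. Lemma~\ref{lem:mix} provides values of $\lambda$ that do not depend on the step sizes.

\begin{corollary}[No knowledge of the network]\label{cor:universal}
The first algorithm reaches $\mbf{1}\Pi$ in finite time almost surely. For some $c>0$ and all large $t$, it satisfies $\E\norm{\mbf{Q}(t)-\mbf{1}\Pi}^2\le\exp(-ct^{1-\beta})$.
\end{corollary}

\begin{proof}
Consecutive factorials near $t^\beta$ have ratio $O(\log t)$, so $K(t)=t^{\beta-o(1)}$. Also $N(t)\le k(t)=O(\log t)$ and $S(t)\ge t/(6+t^\beta)$. Every integer divides all large factorials. Thus Condition~\ref{c:slow} holds, and Theorem~\ref{thm:exact} applies.
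\end{proof}

For $\beta>1/2$ these steps are square summable, so they are among those allowed in~\cite{SJ}.

\begin{corollary}[Doubling the resolution]\label{cor:doubling}
There is an absolute constant $C$ such that the second algorithm satisfies, for all $i$ and all $t\ge2t_*$,
\[
\E\norm{Q_i(t)-\Pi}^2\le\frac{C^2M}{(\lambda t)^2},\qquad\E\norm{Q_i(t)-\Pi}_1\le\frac{CM}{\lambda t}.
\]
\end{corollary}

\begin{proof}
The first $t_*$ rounds increase $\lambda S$ by at least $\log n$. Each complete stage increases it by at least $2>\log4$. If round $t$ belongs to stage $j$, Theorem~\ref{thm:rate} therefore gives $\sigma(t)^2\le4^{3-j}+224^2M4^{1-j}$. Moreover $t/2\le t-t_*\le2^{j+3}/\lambda$. This proves the first bound, and the Cauchy--Schwarz inequality gives the second.
\end{proof}

\begin{corollary}[Known network size]
The third algorithm reaches $\mbf{1}\Pi$ at a time that has a geometric tail and expectation $O(\lambda^{-1}n^3M\log^2(nM))$.
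\end{corollary}

\begin{proof}
From any state, Theorem~\ref{thm:rate} gives
\[
\E_s\norm{\mbf{D}(t)}_1\le n\sqrt M\sigma(t)\le2n^{3/2}\sqrt Me^{-\lambda(t-s)/(2K)}+\frac1{8n}.
\]
After $O(K\lambda^{-1}\log(nM))$ rounds this is at most $1/(4n)$, so Lemma~\ref{lem:trap} applies with probability at least $1/2$. By \eqref{eq:mu}, a further $O(K\lambda^{-1}n\log(2n)\log K)$ rounds give $\mbf{D}=0$ with conditional probability at least $1/2$. Each repetition of these two phases succeeds with probability at least $1/4$.
\end{proof}

\section{Lower bounds}

The first two bounds below allow any joint law for the messages, even one chosen by an observer who sees every estimate. The third shows that independent samples cannot give our rates.

\begin{theorem}\label{thm:lower}
Consider any unbiased exchange satisfying Condition~\ref{c:steps}.
\begin{enumerate}
\item[(a)] If $\max(4,M)\le t\le n/4$, there are initial opinions for which
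\[
\frac1n\sum_i\E\norm{Q_i(t)-\Pi}_1\ge\frac{M-1}{64t}.
\]
\item[(b)] Suppose that the matchings are i.i.d.\ and $\gamma=\lambda_2(\E L(0))>0$. There are initial opinions for which, for all $t$,
\[
\P(\mbf{Q}(t)\ne\mbf{1}\Pi)\ge\prod_{r<t}(1-\gamma\delta(r)).
\]
\item[(c)] In the setting of (b), suppose that $\delta(t)\to0$ and that the messages are independent given $\mc{F}_t^+$. If $\Pi$ is not a point mass, then $\limsup_t\E\norm{\mbf{D}(t)}^2/\delta(t)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $s$ be the number of rounds $r<t$ with $K(r)\le t$. By Lemma~\ref{lem:mean}, the rows of $\mbf{Q}(s)$ lie in $\Delta_{K'}$ for a deterministic $K'\le t$. Doubling $K'$ as often as needed, we may assume $t/2<K'\le t$. Since $n\ge4K'$, the interval $[1/(4K'),1/(2K')]$ contains a multiple of $1/n$. Give this frequency to each of the first $M-1$ opinions, which is possible because $M<2K'$. Then $\norm{\mbf{D}(s)}_1\ge n(M-1)/(4t)$ on every sample path.

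For $s\le r<t$ we have $\delta(r)<1/t$. Since $\norm{Lz}_1\le2\norm{z}_1$, multiplication by $\E T(r)$ retains at least a fraction $1-2/t$ of the $\ell_1$ norm. By Jensen's inequality,
\[
\E\norm{\mbf{D}(t)}_1\ge\E\big\|\E[\mbf{D}(t)\mid\mc{F}_s]\big\|_1\ge(1-2/t)^t\,\E\norm{\mbf{D}(s)}_1\ge\tfrac1{16}\E\norm{\mbf{D}(s)}_1 .
\]

(b) Let $\phi$ be an eigenvector of $\E L(0)$ for $\gamma$, so that $\sum_i\phi_i=0$. Give opinion $1$ to exactly the nodes with $\phi_i>0$, and let $f(t)=\sum_i\phi_iQ_{i,1}(t)$. Then $f(0)>0$ and $f(t)\le f(0)$, and $f(t)=0$ whenever $\mbf{D}(t)=0$. Hence
\[
f(0)\P(\mbf{D}(t)\ne0)\ge\E f(t)=f(0)\prod_{r<t}(1-\gamma\delta(r)).
\]

(c) Suppose that $v(t)=\E\norm{\mbf{D}(t)}^2$ is $o(\delta(t))$. By independence, $\P(Y_i\ne Y_j\mid\mc{F}_t^+)=1-\langle Q_i,Q_j\rangle$, which tends in mean to $1-\norm{\Pi}^2>0$. Then \eqref{eq:drift} gives
\[
v(t+1)-v(t)\ge\big(4(1-\norm{\Pi}^2)\E|\mc{M}(0)|-o(1)\big)\delta(t)^2-4\delta(t)v(t).
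\]
The right side is eventually positive, which contradicts $v(t)\to0$.
\end{proof}

Part (a) shows that the $\ell_1$ rate $M/t$ in Corollary~\ref{cor:doubling} is optimal up to a constant on networks with $\lambda$ bounded below, throughout the range $\max(4,M,2t_*)\le t\le n/4$. Part (b) shows that for i.i.d.\ matchings the exponent in Theorem~\ref{thm:exact} has the optimal order $S(t)$. On paths the constants agree as well.

\begin{corollary}
Let the matchings be i.i.d.\ matchings of a path on $[n]$, with every edge having positive probability, and let $\gamma=\lambda_2(\E L(0))$. Under Condition~\ref{c:slow}, the coupled exchange satisfies
\[
\max_{X_1,\dots,X_n}\P(\mbf{Q}(t)\ne\mbf{1}\Pi)=e^{-(\gamma+o(1))S(t)}.
\]
No unbiased exchange with the same matchings and steps has a larger exponent.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(b), since $\delta(t)\to0$. For the upper bound, number the nodes along the path. Let $w_i$ be the probability of the edge $\{i,i+1\}$, with $w_0=w_n=0$. The matrix $\E L(0)$ acts on the differences $g_i=\phi_{i+1}-\phi_i$ by $g_i\mapsto2w_ig_i-w_{i-1}g_{i-1}-w_{i+1}g_{i+1}$. The smallest eigenvalue of this map is $\gamma$, and by the Perron--Frobenius theorem it has a positive eigenvector. So $\E L(0)$ has a strictly increasing eigenvector $\phi$ for $\gamma$.

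For walkers at $i<j$, one round multiplies the expected signed difference $\phi_j-\phi_i$ by $1-\gamma\delta$. The difference becomes negative only if the walkers swap across a common edge. This has probability at most $\delta^2$ and preserves the absolute difference. The expected absolute difference is therefore multiplied by at most $1-\gamma\delta+2\delta^2$. It is bounded away from zero until the walkers meet, so $h(t,s)\le C_0\prod_{s\le r<t}(1-\gamma\delta(r)+2\delta(r)^2)$.

By this bound and Lemma~\ref{lem:mix}, every $\mu\in(0,\gamma)$ satisfies both \eqref{eq:mu} and Condition~\ref{c:mix} with $\lambda=\mu$, once $t_0$ is large. Theorem~\ref{thm:exact} gives the result.
\end{proof}

\section{Discussion}

The speed of social sampling depends on the joint law of the messages as well as on their marginals. Independent samples leave a squared error of order at least $\delta(t)$. Samples that rarely disagree between similar agents reduce it to order $\delta(t)^2$. Anchoring the samples to a grid that contains $\Pi$ then removes it altogether. Since $\Pi$ has denominator $n$, an observer who knows $n$ could round any sufficiently accurate estimate. Theorem~\ref{thm:rate} shortens the wait for that accuracy, and Theorem~\ref{thm:exact} shows that the linear dynamics themselves come to rest at the answer.

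The protocol requires pairwise exchanges and a common seed on each link. We have not proved the same results for simultaneous broadcast to all neighbors, for directed links, or for matchings that react to the estimates. When $n$ is unknown, Theorem~\ref{thm:exact} is asymptotic. Its proof takes effect only after $n$ divides both grid sizes, which can take very long, and until then the available guarantee is Theorem~\ref{thm:rate}.

Two quantitative questions remain. On a general graph, the best exponent lies between the exponent $\mu$ of Theorem~\ref{thm:exact} and the spectral gap, and we have determined it only for paths. We also do not know whether the factor $1/\lambda$ in Corollary~\ref{cor:doubling} is necessary on slowly mixing networks.

\end{document}
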